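# On the Dimension Limit of BIC's Selection Consistency for Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Wang (2011) proved that BIC selects the relevant variables of Gaussian quadratic discriminant analysis consistently when the number $p$ of variables is fixed. We determine how fast $p$ may grow with the sample size $n$ when BIC is minimized over all models with nonsingular class covariance estimates. For $K$ classes, a fixed nonempty true model and polynomially growing $p$, the boundary is $c\,n^{(K+3)/4}$ with an explicit constant $c$. For two equally likely classes it is $n^{5/4}/(4e)$. If $p$ is below the boundary by a constant factor, BIC is consistent under an identifiability condition. If $p$ is above it by a constant factor, and the irrelevant variables have bounded variance inflation factors given the relevant ones, then BIC and the extended BIC select a model of the largest possible size. If the irrelevant variables are moreover independent noise, the model selected by BIC contains no relevant variable. These conclusions hold with probability tending to one.

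KEY WORDS: BIC; Discriminant Analysis; High Dimension; Phase Transition; Selection Consistency

## 1. INTRODUCTION

Quadratic discriminant analysis estimates one covariance matrix for each class, so irrelevant variables are costly. A standard remedy is to select variables by BIC (Schwarz, 1978), in the form proposed by Raftery and Dean (2006). Zhang and Wang (2011) proved its selection consistency along a backward elimination path, and Maugis et al. (2011) treated a richer family of models. Both results keep the dimension fixed.

The status of the criterion in high dimensions is less clear. Murphy et al. (2010) used BIC differences on data with 1050 variables and at most a few hundred observations. Zheng et al. (2017), on the other hand, regard the criterion as inapplicable once $p$ exceeds a class size. Sufficient conditions for consistency are available for other criteria; see Li and Liu (2019) and Tian and Feng (2021). In linear regression, BIC can fail beyond about $\sqrt n$ variables, which motivated the extended BIC of Chen and Chen (2008). Overfitting by classical criteria when the variance is unknown was studied by Baraud et al. (2009). We know of no result that locates the dimension limit of BIC for discriminant analysis.

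This article finds that limit for a fixed Gaussian true model and exhaustive minimization. Since the penalty is quadratic in the model size, consistency extends well beyond $p=n$. The usual comparison with models containing one extra variable suggests a limit near $n^{(K-1)(s+2)/2}$, where $s\ge1$ is the size of the true model. For irrelevant variables that are not too collinear, the actual limit has the smaller order $n^{(K+3)/4}$, whatever $s$ is. It is caused by rare large models whose sample covariance is almost singular in the smallest class.

Almost singular square submatrices were studied by Rademacher and Shu (2022). Shmalo (2026) found their exact exponential scale for independent Gaussian entries and a fixed aspect ratio; see also Yang et al. (2026). Like Shmalo, we apply the second moment method to one vector and many subspaces. Our problem also involves correlated columns, a diverging aspect ratio, and a statistic made of $K+1$ dependent determinants.

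Section 2 gives the model and the theorems, and Section 3 evaluates the boundary in examples. All proofs are in the Appendix.

## 2. THE METHODOLOGY

### 2.1. Model and Notations

Let $(Y_i,X_i)$, $1\le i\le n$, be independent copies of $(Y,X)$. Here $P(Y=k)=\pi_k>0$ for $1\le k\le K$, with $K\ge2$, and $X\in\mathbb R^p$ is normal with covariance $\Sigma_k>0$ given $Y=k$. Write $\Sigma_0=\operatorname{cov}(X)$. A subscript $(\mathcal S)$ denotes the subvector or submatrix indexed by a model $\mathcal S\subseteq\{1,\dots,p\}$. The true model $\mathcal S_T$ is the smallest set for which

$$X_{(\mathcal S_T^c)}=\mu+BX_{(\mathcal S_T)}+\varepsilon,\qquad \varepsilon\sim N(0,\Sigma_\varepsilon)\ \text{ independent of }(Y,X_{(\mathcal S_T)}).\tag{2.1}$$

Throughout, $s=|\mathcal S_T|\ge1$ and the law of $(Y,X_{(\mathcal S_T)})$ are fixed. The quantities $p,\mu,B,\Sigma_\varepsilon$ may depend on $n$, subject to $\log p=O(\log n)$.

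Define
$$\Delta(\mathcal S)=\log|\Sigma_{0(\mathcal S)}|-\sum_{k=1}^K\pi_k\log|\Sigma_{k(\mathcal S)}|.$$
This function is nondecreasing in $\mathcal S$, and it attains its maximum exactly on the supersets of $\mathcal S_T$. We use two conditions, the first for consistency and the second for inconsistency.

**(C1)** For every fixed $r$, $\ \liminf_n\min\{\Delta(\mathcal S_T)-\Delta(\mathcal S):\mathcal S\not\supseteq\mathcal S_T,\ |\mathcal S|\le r\}>0$.

**(C2)** There is $c_0>0$ such that $\operatorname{var}(\varepsilon_j\mid\varepsilon_l,\ l\ne j)\ge c_0\operatorname{var}(\varepsilon_j)$ for all $j$ and $n$.

Condition (C1) requires identifiability only among models of bounded size. It holds for every $\Sigma_\varepsilon$ when $B=0$. Condition (C2) bounds the variance inflation factors of $\varepsilon$. It allows any $B$, and it covers autoregressive and equicorrelated errors with a fixed correlation in $[0,1)$.

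### 2.2. The BIC Criterion

Let $n_k$ be the size of class $k$, and put $\hat\pi_k=n_k/n$ and $N=\min_kn_k$. Let $\hat\Sigma_k$ be the sample covariance of class $k$, with divisor $n_k$. Let $\hat\Sigma_0$ be that of the whole sample, with divisor $n$. Define

$$L(\mathcal S)=n\log|\hat\Sigma_{0(\mathcal S)}|-\sum_{k=1}^Kn_k\log|\hat\Sigma_{k(\mathcal S)}|,$$

$$\mathrm{BIC}(\mathcal S)=-L(\mathcal S)+q(|\mathcal S|)\log n,\qquad q(r)=(K-1)r(r+3)/2.\tag{2.2}$$

By the Schur complement formula, the criterion of Zhang and Wang (2011) equals (2.2) plus $n\log|\hat\Sigma_0|+\{K-1+p(p+3)/2\}\log n$. This extra term does not depend on $\mathcal S$. We drop it, as is done implicitly in the BIC differences of Murphy et al. (2010). For any $p$, criterion (2.2) is then almost surely finite exactly when $|\mathcal S|\le N-1$.

For a fixed integer $g\ge1$, let
$$\hat{\mathcal S}_g=\operatorname*{argmin}_{|\mathcal S|\le N-g}\mathrm{BIC}(\mathcal S).$$
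Thus $\hat{\mathcal S}_1$ is the unrestricted minimizer, and a larger $g$ excludes the few largest model sizes.

### 2.3. The Dimension Boundary

Put $\pi_*=\min_k\pi_k$ and $d=(K-1)(s+2)$. With $0\log0=0$, define

$$A=\frac1{2\pi_*^2}\Big\{\sum_{k=1}^K\pi_k(\pi_k-\pi_*)\log\Big(1-\frac{\pi_*}{\pi_k}\Big)-(1-\pi_*)\log(1-\pi_*)\Big\},$$

$$p_g=\pi_*e^{-1-gA}\,n^{1+(K-1)g/4},\qquad p_{\rm loc}=n^{d/2}(\log n)^{1-d/2}.\tag{2.3}$$

**Theorem 1.** *Assume (C1). If $p=o(p_{\rm loc})$ and $\limsup p/p_g<1$, then $P(\hat{\mathcal S}_g=\mathcal S_T)\to1$.*

Since $s\ge1$, we have $p_1=o(p_{\rm loc})$. For the unrestricted minimizer, the only growth condition is therefore $\limsup p/p_1<1$. The next theorem shows that neither the exponent nor the constant can be improved for any distribution satisfying (C2).

**Theorem 2.** *Assume (C2). If $p/n\to\infty$, then*
$$\min_{|\mathcal S|=N-g}\mathrm{BIC}(\mathcal S)=-\frac{2N^2}{g}\Big\{\log\frac p{p_g}+o_p(1)\Big\}.\tag{2.4}$$
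*If $\liminf p/p_g>1$, then $P(|\hat{\mathcal S}_g|=N-g)\to1$. Both assertions remain true if a term that is $o(n^2)$, uniformly over the candidate models, is added to the criterion.*

The last sentence covers the extended BIC, whose additional penalty $2\gamma\log\binom p{|\mathcal S|}$ is $O(n\log n)$ for every fixed $\gamma$.

The exponent has a simple interpretation. In a model of size $N-g$, the last residual sum of squares in the smallest class has $g$ degrees of freedom. It falls below $\delta^2$ with probability of order $\delta^g$. Searching all such models can thus raise $L$ by about $(2N^2/g)\log(p/n)$, against a penalty of about $(K-1)N^2(\log n)/2$.

For independent noise, the other growth condition in Theorem 1 is also necessary, and the failure above $p_g$ is complete.

**Theorem 3.** *Assume that $B=0$ and that $\Sigma_\varepsilon$ is diagonal.*

*(a) If $\limsup p/p_{\rm loc}>0$, then $P(\hat{\mathcal S}_g=\mathcal S_T)$ does not tend to one.*

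*(b) If $\liminf p/p_g>1$, then $P(\hat{\mathcal S}_g\cap\mathcal S_T=\varnothing)\to1$.*

On the event in (b), every classifier that uses only the selected variables has error rate at least $1-\max_k\pi_k$. So, for independent noise and any fixed $\eta\in(0,1)$, increasing $p$ from $(1-\eta)p_1$ to $(1+\eta)p_1$ turns exact selection into a selection with no predictive value.

A small restriction of the search removes this barrier. If $g\ge2s+4$, then $p_{\rm loc}=o(p_g)$, and Theorem 1 gives consistency for all $p=o(p_{\rm loc})$.

The theorems concern the global minimizer of the criterion. Theorem 1 also covers any search whose candidate models have size at most $N-g$ and include $\mathcal S_T$ with probability tending to one. Theorems 2 and 3(b) do not assert that a stepwise search finds the large models, and backward elimination cannot be started when $p\ge N$. We make no claim about the selected model when $p/p_g\to1$.

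## 3. NUMERICAL ILLUSTRATIONS

The simulation examples of Zhang and Wang (2011) have $s=2$. If either example is enlarged by appending independent noise variables, conditions (C1) and (C2) both hold. For equal class probabilities,
$$A=\tfrac12K(K-1)\log\{K/(K-1)\}.$$
Table 1 evaluates the asymptotically smaller of $p_g$ and $p_{\rm loc}$ in this case. The entries come from (2.3), not from simulation, and they need not be accurate for small $n$.

Table 1: Dimension boundaries for $s=2$, equal class probabilities and independent noise. The last column gives an order of magnitude.

| $K$ | $g=1$ | $g=2$ | $g=3$ | $g\ge8$ |
|---|---|---|---|---|
| 2 | $0.0920\,n^{5/4}$ | $0.0460\,n^{3/2}$ | $0.0230\,n^{7/4}$ | $n^2/\log n$ |
| 3 | $0.0363\,n^{3/2}$ | $0.0108\,n^{2}$ | $0.00319\,n^{5/2}$ | $n^4/(\log n)^3$ |

With two classes, excluding only the largest model size already raises the boundary from order $n^{5/4}$ to order $n^{3/2}$.

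## APPENDIX

We condition on the labels throughout. With probability tending to one, the $n_k$ are distinct and $|n_k-n\pi_k|\le n^{2/3}$. All estimates are uniform over such labels, and we number the classes so that $n_1=N$. The letters $c,C$ denote positive constants that do not depend on $n$. "With high probability" means with probability tending to one. We write $m=N-g$.

### Appendix A. Four Useful Lemmas

Let $\xi_\nu=\log\chi^2_\nu-E\log\chi_\nu^2$, and let $\psi$ be the digamma function. For $h<\nu/2$,
$$\log Ee^{-h\xi_\nu}=\log\Gamma(\nu/2-h)-\log\Gamma(\nu/2)+h\psi(\nu/2).$$
Taylor's theorem and $\psi'(x)\le x^{-1}+x^{-2}$ give

$$\log Ee^{-h\xi_\nu}\le\frac{Ch^2}{\nu-2h_+}\qquad\text{if }\nu-2h_+\ge\tfrac14,\tag{A.1}$$

where $h_+=\max(h,0)$. We often take $\nu=n_k-i$ and $h=\theta n_k/(2N)$, in which case

$$\nu-2h=N-i-\theta+(n_k-N)(1-\theta/N).\tag{A.2}$$

**Lemma 1.** *Let $j\notin\mathcal S$ and $i=|\mathcal S|+1<N$. Then $L(\mathcal S\cup\{j\})-L(\mathcal S)\ge0$. Suppose also that $\mathcal S\supseteq\mathcal S_T$, or that $B=0$ and $j\notin\mathcal S_T$. Then this increment is independent of the data columns in $\mathcal S$ and is distributed as*
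$$\tau_i=-\sum_{k=1}^Kn_k\log(D_k/\hat\pi_k),$$
*where $(D_0,D_1,\dots,D_K)$ is Dirichlet with parameters $(K-1)i/2,\ (n_1-i)/2,\dots,(n_K-i)/2$. Moreover:*

*(a) $\log Ee^{t\tau_i}\le tK(i+2)/(1-2t-i/N)$ if $t>0$ and the denominator is positive;*

*(b) $\log E\exp\{\theta(\tau_i-E\tau_i)/(2N)\}\le C/(N-i-\theta)$ if $\theta>0$ is fixed and $N-i-\theta\ge1/2$;*

*(c) $P(\tau_{s+1}>d\log n)\asymp1/p_{\rm loc}$.*

*Proof.* Regress column $j$ on an intercept and the columns in $\mathcal S$. Let $Q$ be the residual sum of squares in the whole sample, and $Q_k$ that from a separate fit in class $k$. The increment is
$$n\log(Q/n)-\sum_kn_k\log(Q_k/n_k).$$
It is nonnegative by $Q\ge\sum_kQ_k$ and Jensen's inequality.

Under either additional assumption, the common regression is a correct normal linear model. Up to a common scale, $Q-\sum_kQ_k$ and $Q_1,\dots,Q_K$ are then conditionally independent chi-squares with $(K-1)i$ and $n_1-i,\dots,n_K-i$ degrees of freedom. This gives the Dirichlet law, and it shows that $Q$ is independent of $\tau_i$.

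For (a), the Dirichlet moment formula and $\log x-1/x\le\psi(x)\le\log x$ give
$$\begin{aligned}\frac{\partial}{\partial t}\log Ee^{t\tau_i}&=\sum_kn_k\Big\{\log\hat\pi_k+\psi\Big(\frac{(1-2t)n-i}2\Big)-\psi\Big(\frac{(1-2t)n_k-i}2\Big)\Big\}\\&\le\sum_k\frac{n_k(i+2)}{(1-2t)n_k-i}.\end{aligned}$$
Integration proves (a).

For (b), $\tau_i-n\log Q$ equals $-\sum_kn_k\log Q_k$ up to a constant. By independence and Jensen's inequality, the centered moment generating function of $\tau_i$ is at most that of this sum. Now apply (A.1) and (A.2).

For (c), let $i=s+1$. Write $D_0=u/n$ and $D_k=(1-D_0)(\hat\pi_k+v_k/\sqrt n)$ with $\sum_kv_k=0$. The density of $(u,v)$ is proportional to
$$e^{-\tau_i/2}\,u^{(K-1)i/2-1}\,(1-D_0)^{K-1}\prod_{k\ge1}(D_k/\hat\pi_k)^{-i/2-1}.$$
On $\{\tau_i\le\log^2n\}$ we have $u\le\log^2n$ and, by Pinsker's inequality, $\|v\|\le C\log n$. Uniformly on this set, the last two factors tend to one and
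$$\tau_i=u+\sum_kv_k^2/(2\hat\pi_k)+o(1).$$
By (a), the complement has probability smaller than any power of $n$. Under the approximating density, $u$ and $\sum_kv_k^2/(2\hat\pi_k)$ are independent chi-squares with $(K-1)i$ and $K-1$ degrees of freedom. Hence
$$P(\tau_{s+1}>d\log n)\sim P(\chi^2_d>d\log n)\asymp1/p_{\rm loc}.\qquad\square$$

To treat large models, put $n_0=n$. For $r<\nu\le n$, comparison with an integral gives
$$\lambda(\nu,r):=\sum_{i=1}^rE\log(\chi^2_{\nu-i}/\nu)=-r-(\nu-r)\log(1-r/\nu)+O(\log n).$$
For $|\mathcal S|=r<N$ and $0\le k\le K$, let
$$U_k(\mathcal S)=\log\big(|\hat\Sigma_{k(\mathcal S)}|/|\Sigma_{k(\mathcal S)}|\big)-\lambda(n_k,r).$$
Since $0\le\Delta(\mathcal S)\le\Delta(\mathcal S_T)$, we have, uniformly in $\mathcal S$,

$$L(\mathcal S)=H(r)+nU_0(\mathcal S)-\sum_{k=1}^Kn_kU_k(\mathcal S)+O(n\log n),\tag{A.3}$$

where
$$H(r)=\sum_{k=1}^Kn_k(n_k-r)\log(1-r/n_k)-n(n-r)\log(1-r/n).$$
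Here $H(r)=O(n^2)$ and $H(m)=2AN^2+o(n^2)$. Substituting (2.3), we obtain for $p\ge m$

$$H(m)+\frac{2N}g\,m\log\frac{ep}m-q(m)\log n=\frac{2N^2}g\Big\{\log\frac p{p_g}+o(1)\Big\}.\tag{A.4}$$

**Lemma 2.** *For each fixed $g$, the following hold with high probability, simultaneously for all $\mathcal S$ with $1\le r=|\mathcal S|<N$.*

*(a) $U_k(\mathcal S)\le n^{3/4}$ for $0\le k\le K$, and $U_0(\mathcal S)\ge-n^{3/4}$ if $\mathcal S\supseteq\mathcal S_T$.*

*(b) If $r\le N-g$, then $L(\mathcal S)\le H(r)+(2N/g)\,r\log(ep/r)+o(n^2)$.*

*Proof.* There are at most $e^{Cn\log n}$ models. By the Bartlett decomposition (Anderson, 2003, Chapter 7), the variables $U_1(\mathcal S),\dots,U_K(\mathcal S)$ are independent, and $U_k(\mathcal S)$ is a sum of independent $\xi_{n_k-i}$, $1\le i\le r$. By (A.1), $\log Ee^{hU_k}\le Ch^2\log n$ for all $h>0$. Thus $P(U_k>n^{3/4})\le\exp(-cn^{3/2}/\log n)$, which suffices for a union bound.

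If $\mathcal S\supseteq\mathcal S_T$, then $U_0(\mathcal S)-U_0(\mathcal S_T)$ is a sum of independent $\xi_{n-i}$, $s<i\le r$. Since $n-i\ge n/2$, (A.1) with $h=\pm cn^{3/4}$ shows that this sum exceeds $n^{3/4}/2$ in absolute value with probability at most $2e^{-cn^{3/2}}$. Also $U_0(\mathcal S_T)=o_p(1)$.

Now let $\mathcal S$ be arbitrary. By (2.1), the linear combinations of $X_{(\mathcal S)}$ that are affine functions of $\varepsilon$ alone form a space of dimension at least $r'=(r-s)_+$. Choose a $\Sigma_{0(\mathcal S)}$-orthonormal basis whose first $r'$ members lie in this space. By Fischer's inequality, $|\hat\Sigma_{0(\mathcal S)}|/|\Sigma_{0(\mathcal S)}|$ is at most the sample generalized variance of $r'$ independent standard normal variables, times at most $s$ sample variances.

Each of the remaining variables has overall variance one. After centering, its class means and variances are therefore bounded, and its sample variance exceeds $n$ with probability at most $e^{-cn^2}$. Outside these events, $U_0(\mathcal S)\le\sum_{i\le r'}\xi_{n-i}+O(\log n)$. The preceding tail bound completes the proof of (a).

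For (b), let $\theta=g(1-1/n)$ and $t=\theta/(2N)$. We claim that
$$E\exp\Big\{-t\sum_{k\ge1}n_kU_k(\mathcal S)\Big\}\le n^C.$$
By (A.1) and (A.2), each term $\xi_{n_k-i}$ with $i<r$ contributes at most $C/(r-i)$ to the logarithm. For $i=r$, the value $h=tn_k$ is bounded and $\nu-2h\ge1/n$. The exact formula preceding (A.1), with $\Gamma(x)=\Gamma(x+1)/x$, bounds this contribution by $C\log n$. This proves the claim.

By Markov's inequality and a union bound, with high probability all these models satisfy
$$-\sum_{k\ge1}n_kU_k(\mathcal S)\le t^{-1}\Big\{\log\binom pr+C\log n\Big\}\le\frac{2N}g\,r\log\frac{ep}r+O(n\log n).$$
Combine this with (a) and (A.3). $\square$

**Lemma 3.** *There are constants $r_0>s$ and $g_0>g$ such that, with high probability, $\mathrm{BIC}(\mathcal S)>\mathrm{BIC}(\mathcal S_T)$ whenever $r_0\le|\mathcal S|\le N-g_0$. Furthermore,*
$$\max_{|\mathcal S|<r_0}|L(\mathcal S)/n-\Delta(\mathcal S)|=o_p(1).\tag{A.5}$$

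*Proof.* Let $p\le n^\kappa$ and $r=|\mathcal S|$. Suppose first that $r\le N/3$. By Lemma 1,
$$L(\mathcal S)-L(\mathcal S_T)\le L(\mathcal S\cup\mathcal S_T)-L(\mathcal S_T),$$
and the right side is a sum of at most $r$ independent $\tau_i$ with $i\le r+s\le N/2$. Apply Lemma 1(a) with $t=1/8$ and a union bound. With high probability, the right side is at most $Cr^2+8(\kappa+1)r\log n$ for all such models. This is less than $\{q(r)-q(s)\}\log n$ once $r$ exceeds a suitable constant.

Next let $N/3<r\le N-g_0$, with $g_0\ge24\kappa$. Lemma 2(b), applied with $g_0$, gives $L(\mathcal S)\le(r^2/4)\log n+O(n^2)$. Hence $\mathrm{BIC}(\mathcal S)\ge cn^2\log n$, whereas $\mathrm{BIC}(\mathcal S_T)\le q(s)\log n$.

Finally, (2.1) implies $c\Sigma_0\le\Sigma_k\le C\Sigma_0$. Center $X_{(\mathcal S)}$ and standardize it by $\Sigma_{0(\mathcal S)}^{-1/2}$. Its class means are then bounded, and its class covariances have eigenvalues in $[c,C]$. There are polynomially many models of size below $r_0$. By Gaussian tail bounds, their sample class means and covariances are uniformly consistent, which proves (A.5). $\square$

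The last lemma finds an almost exact linear relation among correlated Gaussian columns.

**Lemma 4.** *Let $z_1,\dots,z_{p'}\in\mathbb R^\nu$ be the columns of a matrix with independent, identically distributed, centered normal rows. Suppose that each coordinate of a row has variance one, and conditional variance at least $c_0$ given the others. Let $\nu\to\infty$ and $p'/\nu\to\infty$, and put*
$$r=\nu-g,\qquad M=\binom{p'-\nu}r,\qquad\delta=M^{-1/g}.$$
*With high probability, there are a set $J$ of size $r$ and an index $j\notin J$ such that $z_j$ is within distance $\delta$ of the span of $\{z_l:l\in J\}$.*

*Proof.* Let $J$ range over the $M$ subsets of size $r$ of the first $p'-\nu$ indices, and let $j$ be one of the last $\nu$ indices. Write the least squares decomposition as
$$z_j=\sum_{l\in J}\beta_lz_l+\Pi_Jz_j,$$
where $\Pi_J$ is a projection of rank $g$. Fix $a>1$. Call $(J,j)$ *regular* if all $|\beta_l|$ are at least $\nu^{-2}$ and at least three quarters of them are at least $1/a$. Let $E_J$ be the event that $(J,j)$ is regular and $\|\Pi_Jz_j\|\le\delta$, and put $Z_j=\sum_JI(E_J)$. Constants that depend on $a$ carry a subscript.

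*Step 1: the conditional first moment.* Let $\mathcal F_j=\sigma(z_1,\dots,z_{j-1})$. Given $\mathcal F_j$, the column $z_j$ is $N(w_j,\sigma_j^2I)$ with $c_0\le\sigma_j^2\le1$. Let $d_l$ be the distance from $z_l$ to the span of the other columns in $J$. Then $\beta_l$ is conditionally normal with standard deviation $\sigma_j/d_l$.

Normal regression theory gives $Ed_l^2\le g+1$. Hence $P(|\beta_l|<u)\le Cu$, and $(J,j)$ fails to be regular with probability at most $C/a+C/\nu$. Similarly, $E\|\Pi_Jw_j\|^2\le E\|\Pi_Jz_j\|^2\le g$.

Given $\mathcal F_j$, the residual $\Pi_Jz_j$ is independent of the coefficients. If $\|\Pi_Jw_j\|\le a$, the residual has norm at most $\delta$ with conditional probability at least $c_a\delta^g=c_a/M$. Therefore $E(Z_j\mid\mathcal F_j)\ge c_aT_j$, where
$$T_j=\frac1M\sum_JI(\|\Pi_Jw_j\|\le a)\,P\{(J,j)\text{ is regular}\mid\mathcal F_j\}.$$
Since $T_j\le1$ and $ET_j\ge1-C/a-o(1)$, we get

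$$P\{E(Z_j\mid\mathcal F_j)<c_a/2\}\le C/a+o(1).\tag{A.6}$$

*Step 2: the second moment.* The bounded conditional density of the residual gives $P(\|\Pi_Jz_j\|\le\delta)\le C/M$. Let $J'\ne J$ and $l\in J'\setminus J$. The event $\{\|\Pi_Jz_j\|\le\delta\}$ does not involve $z_l$.

Suppose that $E_{J'}$ holds and that the coefficient of $z_l$ has modulus at least $1/b$. Solving the least squares decomposition for $z_l$ shows that $z_l$ lies within $b\delta$ of the span of $z_j$ and the other columns of $J'$. Given all columns except $z_l$, this last event has probability at most $Cb^g/M$.

Taking $b=\nu^2$ gives $P(E_J\cap E_{J'})\le C\nu^{2g}/M^2$ for all $J'\ne J$. If $|J'\setminus J|\ge r/2$, then on $E_{J'}$ at least $r/4$ indices of $J'\setminus J$ allow $b=a$. Averaging over $l\in J'\setminus J$ improves the bound to $C_a/M^2$.

The proportion of sets $J'$ with $|J'\cap J|>r/2$ is at most $2^r\{r/(p'-\nu)\}^{r/2}=o(\nu^{-2g})$. Adding the diagonal terms, we obtain $EZ_j^2\le C_a$.

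*Step 3: repeated trials.* By the Cauchy–Schwarz inequality,
$$P(Z_j>0\mid\mathcal F_j)\ge\{E(Z_j\mid\mathcal F_j)\}^2/E(Z_j^2\mid\mathcal F_j).$$
By (A.6), Step 2 and Markov's inequality, the right side is at least some $c_a'\in(0,1)$, except with probability $C/a+o(1)$. Call $j$ favorable when this bound holds. This event belongs to $\mathcal F_j$.

By Markov's inequality again, at least half of the $\nu$ indices $j$ are favorable, except with probability $C/a+o(1)$. The probability that $\nu/2$ favorable trials occur and all give $Z_j=0$ is at most $(1-c_a')^{\nu/2}$. Hence
$$\limsup P(Z_j=0\text{ for all }j)\le C/a.$$
Since $a$ is arbitrary, the lemma follows. $\square$

### Appendix B. Proof of Theorem 1

By Lemma 3, only sizes below $r_0$ and sizes $N-g'$ with $g\le g'<g_0$ remain. For the latter, $\limsup p/p_{g'}<1$. Lemma 2(b) and (A.4) give $\mathrm{BIC}(\mathcal S)\ge cn^2>\mathrm{BIC}(\mathcal S_T)$ for all such models, with high probability.

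Models of size below $r_0$ that do not contain $\mathcal S_T$ are excluded by (C1) and (A.5). Their loss in $L$ is at least $cn$, and their penalty differs by $O(\log n)$.

It remains to consider supersets of $\mathcal S_T$ with $l$ extra variables, where $1\le l<r_0$. Note that
$$q(s+l)-q(s)=ld+(K-1)l(l-1)/2.$$
For $l=1$, Lemma 1(c) bounds the probability that any such model is preferred to $\mathcal S_T$ by $Cp/p_{\rm loc}\to0$. For $l\ge2$, choose $t<1/2$ with $t(ld+1)>ld/2$. Lemma 1(a) bounds the corresponding probability by $Cp^ln^{-t(ld+1)}$. This tends to zero because $p\le n^{d/2}$ for large $n$. $\square$

### Appendix C. Proof of Theorem 2

Lemma 2(b) and (A.4) show that the left side of (2.4) is at least its right side. For the reverse inequality, rescale the irrelevant variables so that $\Sigma_\varepsilon$ has unit diagonal. This does not change $L$.

Condition on the relevant columns. Within class 1, project the irrelevant columns onto the orthogonal complement of the intercept and the relevant columns. By (2.1) and (C2), the projected columns satisfy the assumptions of Lemma 4 with $\nu=N-1-s$ and $p'=p-s$.

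Take $J$ and $j$ from that lemma. Put $\mathcal S'=\mathcal S_T\cup J$ and $\mathcal S=\mathcal S'\cup\{j\}$, so that $|\mathcal S|=m$. The class 1 residual sum of squares of column $j$ given $\mathcal S'$ is at most $M^{-2/g}$. Therefore
$$U_1(\mathcal S)\le U_1(\mathcal S')-(2/g)\log M+O(1).$$
Lemma 2(a) holds simultaneously for all models, so it applies to the random sets $\mathcal S'$ and $\mathcal S$. By (A.3),
$$L(\mathcal S)\ge H(m)+(2N/g)\log M-o(n^2).$$
Since $p/n\to\infty$, Stirling's formula gives $\log M=m\log(ep/m)+o(n)$. Now (A.4) proves (2.4).

Suppose that $\liminf p/p_g>1$. With high probability, the minimum in (2.4) is at most $-cn^2$. By Lemma 3, every model of size at most $N-g_0$ has $\mathrm{BIC}\ge-Cn$. For $g<g'<g_0$,
$$\frac1g\log\frac p{p_g}-\frac1{g'}\log\frac p{p_{g'}}=\Big(\frac1g-\frac1{g'}\Big)\log\frac{ep}{\pi_*n}\to\infty.$$
Lemma 2(b) and (A.4) therefore exclude the sizes $N-g'$ as well. Thus $|\hat{\mathcal S}_g|=m$ with high probability.

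The best model of size $m$ wins each of these comparisons by at least $cn^2$. An added term of order $o(n^2)$ consequently changes neither assertion. $\square$

### Appendix D. Proof of Theorem 3

For (a), condition on the relevant columns. The $p-s$ increments $L(\mathcal S_T\cup\{j\})-L(\mathcal S_T)$ are independent copies of $\tau_{s+1}$. If $\hat{\mathcal S}_g=\mathcal S_T$, none exceeds $d\log n$. By Lemma 1(c), this has probability at most $\exp\{-c(p-s)/p_{\rm loc}\}$.

For (b), Theorem 2 shows that, with high probability, $\hat{\mathcal S}_g$ maximizes $L$ among the models of size $m$. We construct a level $x$ that some such model disjoint from $\mathcal S_T$ exceeds, and that no such model meeting $\mathcal S_T$ exceeds. This requires accuracy of order $n$ in $L$, which is finer than (2.4). Put $t=g/(2N)$ and $\alpha=1/(2g)$, and take $\tau_1,\dots,\tau_m$ independent.

*Step 1: the tail of $L$.* In the representation of $\tau_m$, the variable $D_1$ has the $\mathrm{Beta}(g/2,(n-N)/2)$ law and is independent of the ratios $D_k/(1-D_1)$, $k\neq1$. Hence $\tau_m=\zeta+\rho$, where
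$$\zeta=-N\log D_1-(n-N)\log(1-D_1)$$
and $\rho$ is independent of $\zeta$. The beta density yields a number $b_n\ge1$ such that $P(D_1<u)\le b_nu^{g/2}$ for all $u>0$, with asymptotic equality when $nu\to0$.

If $D_1\le1/2$, then $\zeta>y$ forces $D_1<e^{-(y-n)/N}$. If $D_1>1/2$, it forces $-(n-N)\log(1-D_1)>y-n$. The latter event has probability at most $Ce^{-2ty}$, because negative moments of $1-D_1$ of fixed order are bounded. It follows that $P(\zeta>y)\le Cb_ne^{-ty}$ for all $y$.

When $y\ge n\log^2n$, the second case is negligible, and in the first case $\zeta=-N\log D_1+o(1)$. Thus $P(\zeta>y)\sim b_ne^{-ty}$ uniformly for $y\ge n\log^2n$.

For $0\le l<m$, put
$$W_l=\sum_{i\le l}\tau_i,\qquad V_l=\rho+\sum_{l<i<m}\tau_i,\qquad F_l(y)=P(V_l+\zeta>y),\qquad h_l=b_nEe^{tV_l}.$$
Apply Lemma 1(b) with $\theta=g+1/2$. Its proof also applies to $\rho$, which involves only classes with $n_k\ge N+1$; for these classes, (A.2) is at least $1/4$ at $i=m$. We obtain

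$$E\exp\{(1+\alpha)t(V-EV)\}\le n^C\qquad\text{for }V=V_l\text{ and }V=W_l.\tag{D.1}$$

Since $Ee^{t(V_l-EV_l)}\ge1$, the event $\{V_l-EV_l>n^{3/2}/2\}$ contributes a fraction at most $n^Ce^{-c\sqrt n}$ of $Ee^{tV_l}$. Conditioning on $V_l$ now gives, uniformly in $l$,

$$F_l(y)\le Ch_le^{-ty}\ \text{ for all }y,\qquad F_l(y)\sim h_le^{-ty}\ \text{ for }y\ge EV_l+n^{3/2}.\tag{D.2}$$

*Step 2: some pure noise model exceeds $x$.* Let $M=\binom{p-s}m$, $\omega=(p/m)^{1/2}$ and $f=\omega/M$. Define $x$ by $h_0e^{-tx}=f$. Since $p/m\ge cn^{1/4}$, we have $f\le e^{-cn\log n}$, and Jensen's inequality gives $x-EV_0\ge cn^2\log n$.

Let $Z$ count the sets $\mathcal S\subseteq\mathcal S_T^c$ of size $m$ with $L(\mathcal S)>x$. By Lemma 1 and (D.2), $EZ=MF_0(x)\sim\omega\to\infty$.

Consider two sets of $m$ irrelevant variables with $l<m$ common members. Given the common columns, their remaining increments are independent. Both exceed $x$ with probability $P_l=E\{F_l(x-W_l)^2\}$. With $R_l=e^{tW_l}/Ee^{tW_l}$, (D.2) gives
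$$F_l(x-W_l)\le\min(1,CfR_l).$$
There are three ranges of $l$.

(i) Let $l\le m/\log n$. Lemma 1(b) gives $ER_l^2\le e^{Cl/n}$ and $ER_l^4\le e^{Cl/n}$, and both bounds tend to one. It also gives $P(W_l-EW_l>n^{3/2})\to0$. Outside this event, $F_l(x-W_l)\sim fR_l$ by (D.2). Using the Cauchy–Schwarz inequality on the event itself, we get $P_l\le\{1+o(1)\}f^2$ uniformly.

(ii) Let $m/\log n<l\le m-2g$. Lemma 1(b) with $\theta=2g$ gives $ER_l^2\le n^C$, so $P_l\le n^Cf^2$. The proportion of pairs with overlap above $m/\log n$ is at most
$$\{em\log n/(p-s)\}^{m/\log n},$$
which is smaller than any power of $n$. These pairs contribute $o(\omega^2)$ to $EZ^2$.

(iii) Let $m-2g<l<m$. Each set has at most $n^C$ partners with such an overlap. By (D.1),
$$P_l\le(Cf)^{1+\alpha}ER_l^{1+\alpha}\le n^Cf^{1+\alpha}.$$
These pairs contribute at most $n^C\omega f^\alpha=o(1)$.

Adding the diagonal term $EZ$, we find $EZ^2\le\{1+o(1)\}(EZ)^2$. Hence $P(Z>0)\to1$.

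*Step 3: no model meeting $\mathcal S_T$ exceeds $x$.* The number of models of size $m$ that meet $\mathcal S_T$ is at most $s\binom{p-1}{m-1}\le CMm/p$. For each of them, Lemma 1 shows that $L(\mathcal S)-L(\mathcal S\cap\mathcal S_T)$ is stochastically at most $\tau_1+\dots+\tau_m$. By monotonicity and (A.5), with high probability
$$L(\mathcal S\cap\mathcal S_T)\le L(\mathcal S_T)\le Cn\quad\text{for all }\mathcal S.$$
By (D.2) and $tn=O(1)$, the probability that any of these models exceeds $x$ is at most
$$o(1)+C\,\frac mp\,MF_0(x-Cn)\le o(1)+C\,\frac mp\,\omega\to0.$$
Together with Step 2, this proves (b). $\square$
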